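# ACTIVE SETS, NONCONVEXITY, AND NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generic linear costs and right-hand sides, the active set at a minimizer is stable. We ask how large the neighborhood of stability is. We consider global minimizers of problems with $N$ variables and constraints, whose linear costs and right-hand sides receive independent uniform noise. We assume that the data and solutions are polynomially bounded, and that a penalty of polynomial weight is exact. For convex quadratic programs the radius of stability is then inverse polynomial with high probability, and we prove the same for nonconvex $C^3$ programs having only equality constraints. Our main result is that no polynomial bound survives when nonconvexity and inequalities occur together. We construct quadratic programs whose optimal active set, with probability at least $1-1/N$, changes within distance $\exp(-c\log^2N/\log\log N)$. Among quadratic programs this exponent is optimal up to the factor $\log\log N$. The construction is a recursive error-correction scheme, in which the program measures and cancels its own noise.

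**Key words.** active set, partial smoothness, sensitivity, nonconvex quadratic programming, smoothed analysis, transversality, isolation lemma

**AMS subject classifications.** Primary, 90C31, 90C20; Secondary, 90C26, 49K40, 68Q87

## 1. Introduction.

A little randomness in the data of an optimization problem usually settles which constraints are active. For a one-dimensional illustration, consider

$$\min\{-x^2-vx \;:\; -2-u_1\le x\le 2+u_2\}.$$

The solution is an endpoint, and it moves to the other endpoint only when $v=u_1-u_2$. If we draw $(v,u_1,u_2)$ uniformly from $[-1,1]^3$, then the chance of landing within $\epsilon$ of this change is $O(\epsilon)$.

The qualitative part of this picture is very general. Lewis [14] showed that active sets, eigenvalue multiplicities, and similar patterns are instances of one object, the active manifold of a partly smooth function. Under transversality, strict complementarity, and second-order growth, this manifold survives small perturbations, with or without convexity. Those conditions hold for almost all linear costs and right-hand sides, both in nonlinear programming [19] and in semialgebraic optimization [5, 7].

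None of these results says how small the perturbations must be. Quantitative forms of Sard's theorem [21] give estimates, but their constants deteriorate rapidly with the dimension. Two special cases suggest that the truth should be polynomial.

(a) *Linear programming.* After a Gaussian perturbation of the data, the positive slacks and multipliers are unlikely to be smaller than inverse polynomial [17], and parametric solution paths have polynomially many expected pieces [3, 18]. There are related path bounds in which the constraint matrix is not perturbed [2, 12].

(b) *Binary optimization.* Random linear costs separate the best solution from all others by an inverse polynomial gap, however complicated the feasible set [4, 15]. Stability radii in this setting are studied in [10].

The first case has changing activity and the second has severe nonconvexity. It is therefore natural to expect that the global minimizer of any well-scaled, randomly perturbed program is stable on a ball of inverse polynomial radius. We show that this is false.

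Let $N$ count variables and constraints, and add independent noise, uniform on $[-1,1]$, to each linear cost and each right-hand side. Suppose that the solutions, the first three derivatives of the data, and the weight of an exact penalty are bounded by a polynomial in $N$ (Assumption 2.3). Let $\rho$ be the radius of the largest ball of parameters on which the global minimizer is unique, moves smoothly, and keeps its active set. Each of the following holds with probability at least $1-1/N$.

(i) For convex quadratic programs, $\rho\ge N^{-O(1)}$ (Proposition 3.1).

(ii) For nonconvex $C^3$ programs with only equality constraints, $\rho\ge N^{-O(1)}$ (Theorem 3.2).

(iii) For all quadratic programs, $\rho\ge N^{-O(\log N)}$ (Theorem 3.5).

(iv) For certain nonconvex quadratic programs, $\rho\le N^{-c\log N/\log\log N}$ (Theorem 6.1).

Statement (iv) is the main result, and (iii) shows that it is nearly sharp. Statement (i) is elementary, and we include it for comparison. Statement (ii) is a Sard theorem with polynomial constants, valid at global minimizers. Thus neither changing activity nor nonconvexity is harmful alone. Their combination is harmful even for a quadratic plus a polyhedral function, one of the simplest partly smooth functions [14, Ex. 3.4 and Cor. 4.7].

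The example rests on three observations. First, a minimizer can round. Given two-position devices of sizes $1,\frac12,\ldots,E$, it will set them so as to cancel a random right-hand side, leaving a residual of order $E$. Second, shifting the facets of a simplex does not change its shape. We can therefore turn such residuals into a prescribed polygon, on the scale $E$ and with polynomially many edges. Third, a concave quadratic turns the edges of this polygon into new two-position devices, far smaller than $E$. Each round gains a power of $N$ in scale and multiplies the size of the program by only a power of $\log N$.

Building reliable parts from unreliable ones by redundancy and hierarchy is an idea of von Neumann [20] and Gács [11]. We also use the conditioning argument behind the isolation lemma [4, 15]. Throughout, the noise affects only linear costs and right-hand sides, and "solution" means global minimizer. We make no claim about models in which the constraint matrix is also random.

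## 2. The radius of stability.

We fix functions $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^m$ and a set $\mathcal I$ of indices, and we put $N=n+m\ge2$. For a parameter $p=(v,u)\in\mathbf R^N$ we consider the problem

$$\min\{f(x)-\langle v,x\rangle \;:\; F_i(x)\le u_i\ (i\in\mathcal I),\ \ F_i(x)=u_i\ (i\notin\mathcal I)\}.\tag{2.1}$$

It is a *quadratic program* if $f$ is quadratic and $F$ is affine. The vector of *slacks* is $\sigma(x)=u-F(x)$, and a constraint is *active* if its slack is zero. A *random parameter* is uniform on $[-1,1]^N$. We write $|\cdot|$ for the Euclidean norm, and $C,c$ for positive absolute constants that may change from line to line.

DEFINITION 2.2. *The* radius of stability $\rho(p)$ *is the largest $\rho\in[0,1]$ such that, on the open ball of radius $\rho$ around $p$, the solution of* (2.1) *is unique, is a $C^1$ function of the parameter, and has constant active set.*

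*Assumption* 2.3 (size $K$). We have $K\ge N$, and $X$ is a closed ball around the origin of radius at most $K$. The functions $f$ and $F$ are $C^3$, and their derivatives of orders one to three have operator norms at most $K$ on $X$. For every $p\in[-2,2]^N$ solutions exist. Each lies in $X$, at distance at least one from its boundary, and minimizes over $X$ the penalty function

$$\phi_p(x)=f(x)-\langle v,x\rangle+K\,\mathrm{viol}_u(x),$$

where $\mathrm{viol}_u(x)$ is the Euclidean norm of the vector of constraint violations.

Our first tool is the classical sensitivity theorem [9], with its constants recorded.

PROPOSITION 2.4 (margins). *Suppose Assumption* 2.3 *holds, $x$ is a solution for $p\in[-1,1]^N$, and $0<\epsilon\le1/K$. Suppose also that*

(i) *$\phi_p(x')\ge\phi_p(x)+\epsilon|x'-x|^2$ for all $x'\in X$;*

(ii) *the Jacobian $A$ of the active constraints satisfies $|A^T\xi|\ge\epsilon|\xi|$ for all $\xi$;*

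(iii) *every inequality has either slack or multiplier at least $\epsilon$.*

*Then $\rho(p)\ge\epsilon^C$.*

*Proof.* Since $|\phi_{p'}-\phi_p|\le2K|p'-p|$ on $X$, any solution $x'$ for $p'$ satisfies $\epsilon|x'-x|^2\le4K|p'-p|$. Suppose $|p'-p|<\epsilon^C$ with $C$ large. Then the inactive constraints stay inactive, and (ii) persists with $\epsilon/2$. Hence $x'$ has multipliers, and they lie within $\epsilon^{-O(1)}|p'-p|^{1/2}$ of those at $x$. By (iii) the active set is unchanged.

By (i) and (ii), the Hessian of the Lagrangian is at least $2\epsilon I$ on $\operatorname{Ker}A$. The Jacobian of the Lagrange equations for this active set therefore has an inverse of norm $\epsilon^{-O(1)}$. It also has local Lipschitz constant $\epsilon^{-O(1)}$. The inverse function theorem now gives uniqueness and smoothness on a ball of radius $\epsilon^{O(1)}$. □

Our second tool says that a randomly tilted function inherits the growth of any convex function that we choose in advance. Write

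$$D_\psi(x',x)=\psi(x')-\psi(x)-\langle\nabla\psi(x),x'-x\rangle.$$

For quadratic $\psi$, the following argument is the familiar volume comparison behind Jensen's lemma [6].

PROPOSITION 2.5 (inherited growth). *Let $\phi$ be continuous on the ball $X$. Let $\psi$ be $C^2$, convex on $X$, and satisfy $|\nabla\psi|\le\gamma\le1$ there. If $v$ is uniform on $[-1,1]^n$, then with probability at least $1-n\gamma$ some $x\in X$ satisfies*

$$\phi(x')-\langle v,x'\rangle\ge\phi(x)-\langle v,x\rangle+D_\psi(x',x)\quad\text{for all }x'\in X.\tag{2.6}$$

*Proof.* The convex function $g(w)=\max_{x\in X}\{\langle w,x\rangle-\phi(x)+\psi(x)\}$ is twice differentiable almost everywhere, by Alexandrov's theorem. At such a point $w$ the unique maximizer is $x=\nabla g(w)$, and (2.6) holds for $v=T(w):=w+\nabla\psi(x)$.

Suppose $T(w)=T(w')$. Taking the inner product with $x-x'$ and using monotonicity gives $\langle w-w',x-x'\rangle=0$. Then $x'$ is also a maximizer for $w$, so $x=x'$ and $w=w'$. Thus $T$ is injective.

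Its Jacobian $\det(I+\nabla^2\psi\,\nabla^2g)$ is at least one, since both Hessians are positive semidefinite. It sends points of $[-1+\gamma,1-\gamma]^n$ into $[-1,1]^n$. By the area formula [8, sections 3.1.8 and 3.2.5], the image fills at least a fraction $(1-\gamma)^n$ of that cube. □

Given a strictly convex $\psi$, possibly depending on $u$, we call $p=(v,u)$ *good* if (2.6) holds for $\phi=\phi_{(0,u)}$. The point $x$ is then the unique solution. Furthermore, any solution $x'$ for a parameter $(v,u')\in[-2,2]^N$ satisfies

$$D_\psi(x',x)\le2K|u'-u|.\tag{2.7}$$

## 3. Sensitivity.

Throughout this section Assumption 2.3 holds, $p$ is random, and $0<\delta<1$. We write $a\lesssim b$ for $a\le(K/\delta)^Cb$.

We start with the convex case, using a standard volume estimate for monotone maps (cf. [1]).

PROPOSITION 3.1 (convex quadratic programs). *For a convex quadratic program satisfying Assumption* 2.3, *we have $\rho(p)\ge(\delta/K)^C$ with probability at least $1-\delta$.*

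*Proof.* Let $S(p)$ consist of the pairs $(x,-\lambda)$, where $x$ is a solution and $\lambda$ is a multiplier. The map $S$ is monotone, and its graph is a finite union of polyhedra. Near almost every $p$ it is therefore single-valued [16, Chap. 12] and affine. Its coordinates there are bounded by $K$, since the penalty is exact.

For $t=1/(NK)$, the map $I+tS$ is thus injective on almost all of $[-1,1]^N$, with values in $(1+1/N)[-1,1]^N$. Hence $\mathbf E\det(I+t\nabla S)\le e$. Monotonicity makes every singular value of $I+t\nabla S$ at least one, and the largest at least $t\|\nabla S\|$. We deduce $\mathbf E\|\nabla S\|\le eNK$.

Consider an inequality with gradient $a_i$. If $\lambda_i=0$, then increasing $u_i$ merely increases $\sigma_i$. If $\sigma_i=0$, then adding $sa_i$ to $v$, for $s>0$, merely adds $s$ to $\lambda_i$. Integrating along these two directions shows $\mathbf P(\sigma_i+\lambda_i<\epsilon)\lesssim\epsilon$.

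With probability at least $1-\delta$ we therefore have $\|\nabla S\|\lesssim1$, and $\sigma_i+\lambda_i\gtrsim1$ for all $i\in\mathcal I$. The affine extension of $S$ from $p$ then satisfies the optimality conditions, with the same active set, on a ball of radius $\gtrsim1$. A monotone map with a continuous selection on an open set is single-valued there, so the result follows. □

For equality constraints, the issue is transversality. The nuclear norm has a kink at each rank-deficient matrix, and we exploit this by applying Proposition 2.5 to the nuclear norm of the Jacobian.

THEOREM 3.2 (equality constraints). *If Assumption* 2.3 *holds and $\mathcal I=\emptyset$, then $\rho(p)\ge(\delta/K)^C$ with probability at least $1-\delta$.*

*Proof.* Let $\eta\in(0,1)$, to be chosen, and put $s=\eta^{1/3}$. On $m$-by-$n$ matrices define

$$\mathcal N(A)=\operatorname{trace}\,(s^2I+AA^T)^{1/2},\qquad U=\nabla\mathcal N(A)=(s^2I+AA^T)^{-1/2}A.$$

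Both $\mathcal N$ and $\|\cdot\|_F^2/(2s)-\mathcal N$ are convex [13], so

$$D_{\mathcal N}(A',A)\ge\tfrac s2\|U'-U\|_F^2.\tag{3.3}$$

Each singular value $\mu$ of $A$ satisfies $0\le\mu-s\mu(s^2+\mu^2)^{-1/2}\le\mu^2/s$. The singular value decomposition and the Cauchy–Schwarz inequality therefore give

$$|\xi^T(A-sU)d|\le|A^T\xi|\,|Ad|/s\quad\text{for all }\xi,d.\tag{3.4}$$

Define $\psi(x)=\alpha\big(\mathcal N(\nabla F(x))+2mK|x|^2\big)$. Since $U$ has nuclear norm at most $m$, Taylor's theorem shows

$$D_\psi(x',x)\ge\alpha\big(D_{\mathcal N}(\nabla F(x'),\nabla F(x))+|x'-x|^2\big)\quad\text{on }X.$$

In particular, $\psi$ is strictly convex. We can choose $\alpha\gtrsim1$, independently of $\eta$, so that $n|\nabla\psi|\le\delta/N$. With probability at least $1-\delta$, the parameter $p$ and the $m$ parameters $(v,u+\eta e_j)$ are then all good.

Let $x$ be the solution for $p$, and let $A=\nabla F(x)$. Suppose some unit vector $\xi$ satisfies $|A^T\xi|\le\eta$. Fix $j$, let $x'=x+d$ be the solution for $(v,u+\eta e_j)$, and let $A'=\nabla F(x')$. By (2.7) and (3.3),

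$$|d|\lesssim\eta^{1/2},\qquad\|U'-U\|_F\lesssim(\eta/s)^{1/2}.$$

Hence $|A'^T\xi|\lesssim\eta^{1/2}$. Since $F(x')-F(x)=\eta e_j$, we also have $|Ad|+|A'd|\lesssim\eta$. Applying (3.4) to both $A$ and $A'$ gives

$$|\xi^T(A'-A)d|\lesssim s^{1/2}\eta+\eta^{3/2}/s=2\eta^{7/6}.$$

Furthermore $|\xi^TAd|\lesssim\eta^{3/2}$, and the trapezoid rule gives

$$\eta e_j=\tfrac12(A+A')d+O(K|d|^3).$$

We deduce $|\xi_j|\lesssim\eta^{1/6}$ for every $j$. For $\eta=(\delta/K)^C$ with $C$ large, this contradicts $|\xi|=1$. Thus Proposition 2.4 applies, with $\epsilon=\min\{\eta,\alpha\}$. □

With inequalities, small slacks can occur on many scales at once. The next proof shows that a measure of their number is halved each time the scale falls by a polynomial factor.

THEOREM 3.5 (quadratic programs). *For any quadratic program satisfying Assumption* 2.3, *we have $\rho(p)\ge(\delta/K)^{C\log N}$ with probability at least $1-\delta$.*

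*Proof.* Let $A=\nabla F$, and write $A_I$ for its rows in an index set $I$. Put $J=2\lceil\log_2N\rceil$ and $\epsilon_j=\theta^{3j}$, where the integer $1/\theta$ is a large power of $\lceil K/\delta\rceil$. Define

$$\psi(x)=\alpha\Big(|x|^2+\sum_{j=0}^{3J}\sum_{i=1}^m\sqrt{\epsilon_j^2+\sigma_i(x)^2}\Big).$$

Choose $\alpha\in(0,1]$, with $\alpha\gtrsim1$ independently of $\theta$, so that $p$ is good with probability at least $1-\delta/2$. For good $p$ with solution $x$, let $I_j(p)=\{i:\sigma_i(x)\le\epsilon_j\}$. Retaining one term of $\psi$ gives

$$D_\psi(x',x)\ge\alpha\big(|\sigma_i(x')|/4-\epsilon_j\big)\quad\text{for }i\in I_j(p).\tag{3.6}$$

Suppose the active rows annihilate $d$. Then $x+td$ is feasible for small $|t|$, and comparing second derivatives in (2.6) yields

$$|A_{I_j}d|\le L\sqrt{\epsilon_j}\,|d|,\qquad L=(3K/\alpha)^{1/2}.$$

Let $k_j(p)$ count the eigenvalues of $A_{I_j}A_{I_j}^T$ that are at most $L^2\epsilon_j$. By the minimax principle, the number of larger eigenvalues is at most the number of active constraints. Hence

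$$I_j(p)\text{ contains at most }k_j(p)\text{ inactive constraints.}\tag{3.7}$$

Fix $v$ and an index $1\le j<J$, and divide the cube of vectors $u$ into subcubes of side $\eta=\theta\epsilon_j$. In a given subcube choose a good parameter $p^*$, if there is one, with solution $x^*$. By (2.7) and (3.6), every good $p$ in that subcube satisfies

$$|x-x^*|\lesssim\sqrt\eta,\qquad I_{j+1}(p)\subset I_j(p^*)\subset I_{j-1}(p).$$

Suppose $k_{j+1}(p)=l\ge1$ and $k_{j-1}(p)\le2l$. By (3.7), the set $I=I_{j+1}(p)$ arises from $I_j(p^*)$ by at most $2l$ deletions, which leaves at most $N^{2l}$ possibilities.

Each possibility determines the $l$-dimensional eigenspace counted by $k_{j+1}$. The projection onto this space of

$$(u-F(x^*))_I=\sigma(x)_I+A_I(x-x^*)$$

has norm $\lesssim\epsilon_{j+1}+\sqrt{\epsilon_{j+1}\eta}\le2\theta\eta$. By the Cauchy–Binet formula, an orthonormal basis of the space has an $l$-by-$l$ minor of magnitude at least $m^{-l/2}$. We integrate first over the corresponding $l$ coordinates of $u$, and then sum over $I$. This shows that the parameters in question fill at most a fraction $(B\theta)^l$ of the subcube, where $B\lesssim1$.

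Now sum over $l$ and $j$. With probability at least $1-\delta$, the parameter $p$ is good and $k_{j+1}\le k_{j-1}/2$ for all $1\le j<J$. Since $k_0<N$, we obtain $k_J=0$. Thus all inactive slacks exceed $\epsilon_J$, and condition (ii) of Proposition 2.4 holds with constant $\sqrt{\epsilon_J}$.

Finally, consider an active inequality $i$. Choose $d$, with $|d|\le\epsilon_J^{-1/2}$, that increases its slack at unit rate and preserves the other active constraints. For $t=8\epsilon_J^3$ the point $x+td$ is feasible. Using (2.6), and (3.6) with $j=3J$, we get $\lambda_it+Kt^2/\epsilon_J\ge\alpha t/8$. Hence $\lambda_i\ge\epsilon_J$, and Proposition 2.4 applies with $\epsilon=\epsilon_J$. □

## 4. Calculus.

We next develop the rules by which we assemble the example. Fix a large integer $k$, and put

$$\Lambda=k^8,\quad\Theta=\Lambda^{10k},\quad\Gamma=\Theta^{1000},\quad Q=\Theta^2\Gamma,\quad r_0=\Theta^{-5},\quad\zeta=\Gamma^{-4}.\tag{4.1}$$

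All estimates below are for sufficiently large $k$. A *scale* is a number $r\in[r_0\Gamma^{-k},r_0]$, and we write $\tau_r=\Theta^3r$. Notice that $\log\Theta=O(k\log k)$ and $\log(1/r)=O(k^2\log k)$.

We call noise *loud* if it is uniform on $[-1,1]$, and *quiet* if it is uniform on $[-\zeta,\zeta]$. Multiplying a constraint by $1/\zeta$ makes its noise quiet. The substitution $z=z'/\zeta$ does the same for the cost of a variable $z$. We may therefore choose freely which noises are loud. *All noise is quiet unless we say otherwise.*

A *gadget* is a quadratic program together with a linear form in its variables, called its *output*. Its *cost function* $G(t)$ is the optimal value of the perturbed program when the output is fixed at $t$. Distinct copies of a gadget receive independent noise. We regard cost functions as defined up to additive constants.

The functions in the next two statements are proper and lower semicontinuous on $\mathbf R$, and have either compact domain or superlinear growth.

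DEFINITION 4.2. *We write $G\sim_\tau H$ if, after adding a constant to $H$, the functions $G+\chi$ and $H+\chi$ have the same minimum value and the same minimizers for every $\tau$-Lipschitz function $\chi$. A point $t$ is* $\tau$-stable *for $G$ if $G(t)\le G(t')+\tau|t'-t|$ for all $t'$.*

PROPOSITION 4.3 (rules).

(i) *If a closed set $Y$ contains all $\tau$-stable points of $G$, then $G\sim_\tau G|_Y$.*

(ii) *If $G\sim_\tau H$ and $W$ is $\beta$-Lipschitz with $\beta\le\tau$, then $G+W\sim_{\tau-\beta}H+W$.*

(iii) *Suppose an objective contains a term $G(t)$, and its other terms are together $\tau$-Lipschitz in $t$. If $G\sim_\tau H$, then replacing $G$ by $H$ preserves the minimizers and, up to a constant, the value. In particular, infimal convolution preserves $\sim_\tau$.*

*Proof.* Minimizers of $G+\chi$ exist and are $\tau$-stable, which gives (i). Part (ii) is immediate. For (iii), minimize first over $t$. □

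DEFINITION 4.4. *An* $r$-polygon *is a convex piecewise linear function $P:\mathbf R\to\mathbf R$ with designated* vertices $t_i$ $(i\in\mathbf Z)$, *where $r\le t_{i+1}-t_i\le2r$. On $(t_i,t_{i+1})$ it has at most $\Theta$ linear pieces, with slopes within $r/10$ of $s_0+10ri$, for some constant $s_0$. The function $P(t)-t^2/2$ is an* $r$-profile.

Both classes are closed under translation and under the addition of affine functions. By counting vertices we see that, for $\ell=t'-t\ge0$,

$$5\ell-11r\le s'-s\le10\ell+11r\quad\text{whenever }s\in\partial P(t),\ s'\in\partial P(t').\tag{4.5}$$

A profile thus looks strongly convex from a distance, although it bulges upward between its vertices.

PROPOSITION 4.6 (profiles). *Let $G$ be an $r$-profile, and let $\tau=\tau_r$.*

(i) *The $\tau$-stable points of $G$ lie in the interior of an interval of length $\tau$.*

(ii) *Suppose $H$ agrees with $G$ on an open interval containing a minimizer of each of the two functions $H(t)\pm2\tau t$. Then $H\sim_\tau G$.*

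(iii) *The slopes $\gamma_i$ of the chords of $G$ over $[t_i,t_{i+1}]$ satisfy $7r\le\gamma_{i+1}-\gamma_i\le10r$. Every $(r/50)$-stable point of $G(t)-st$ is a vertex $t_i$ with*

$$\gamma_{i-1}-r/50\le s\le\gamma_i+r/50.$$

*Proof.* At a stable point, the right derivative is at least $-\tau$ and the left derivative is at most $\tau$. By (4.5), two such points at distance $\ell$ satisfy $4\ell-11r\le2\tau$. This proves (i).

For (ii), let $t_-\le t_+$ be the two minimizers. Comparison with them shows that all $\tau$-stable points of $H$ lie in $[t_-,t_+]$. The right derivative of $G$ at $t_+$ is at least $2\tau$, so (4.5) gives $G'>\tau$ beyond $t_+$. Similarly $G'<-\tau$ before $t_-$. Both functions are therefore equivalent to their common restriction to $[t_-,t_+]$.

In (iii), the slope $\gamma_i$ is within $r/10$ of $s_0+10ri-(t_i+t_{i+1})/2$, which gives the first claim. Consider a point at distance $d>0$ from the nearest vertex. There $G$ exceeds its chord by at least $rd/4-rd/5=rd/20$. Stability, tested against the two neighboring vertices, would bound this excess by $2d\cdot r/50$, which is smaller. So stable points are vertices, and testing a vertex against its neighbors gives the inequalities. □

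Our construction alternates between two kinds of gadget.

DEFINITION 4.7 (ladders). *A* ladder *of scale $r$ and error $\epsilon$ is a gadget with the following properties.*

(i) *Its output is the sum of at most $\Theta$ variables, called* leaves, *each confined to $[-2,2]$ and having loud cost noise.*

(ii) *With probability at least $1-\epsilon$, its cost function is $\tau_r$-equivalent either to a function with one-point domain (the ladder is* frozen*) or to an $r$-profile (the ladder is* live*).*

(iii) *It is live with probability at least $1/100$.*

DEFINITION 4.8 (switches). *An* ideal switch *of size $a$ is a random function whose domain has one or two points. It has two with probability at least $10^{-5}$, and then their distance, the* gap, *lies in $[a,2a]$. Conditionally on the two points, the slope between them, the* price, *is uniform on $[-1,1]$.*

*Put $a_0=r_0^2/50$. If $a\le a_0$, we require the domain to lie in $[-1/\Lambda,1/\Lambda]$. If $a>a_0$, we call the switch* coarse, *and we require that it always have two points, within $a/100$ of $\pm3a/4$.*

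*A* switch *with error $\epsilon$ is a gadget whose cost function can be coupled with an ideal switch so that the two are $1$-equivalent with probability at least $1-\epsilon$.*

NOTE 4.9 (auxiliary tilts). Consider a gadget satisfying Definition 4.7(i), and an independent random number $s$ with $|s|\le\Theta^{-2}$. Adding $s$ to the noise of every leaf replaces $G(t)$ by $G(t)-st$. It changes the law of the noise by at most $1/\Theta$ in total variation. At that cost in probability, we may therefore study $G(t)-st$ in place of $G$.

## 5. Basic components.

On scales well above the quiet noise, we can write down switches and ladders directly.

*Example* 5.1 (coarse switches). For $a_0<a\le2$, minimize $-10b^2/a$ subject to $|b|\le3a/4$, with output $b$ and loud cost noise. At distance $d$ from the nearer endpoint the cost exceeds its chord by at least $5d$, so only the endpoints can be $1$-stable. Given the endpoints, the chord slope is uniform on a translate of $[-1,1]$ by at most $20\zeta/a$. Hence we have a switch of size $a$ and error $1/\Theta$.

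*Example* 5.2 (coarse ladders). For $r_0/\Gamma\le r\le r_0$, minimize $y-b^2/2$ subject to

$$|b|\le1,\qquad y\ge10rib-\tfrac{15}2r^2i(i+1)\quad(|i|\le1/r),$$

with the single leaf $b$. Without noise, consecutive lines meet at $b=3ri/2$. Since $\zeta/r^2\to0$, the cost function agrees with an $r$-profile on its domain. Its slope is $17b/3-v+O(r)$, where $|v|\le1$ is the noise of the leaf. By Proposition 4.6(ii), this ladder is always live.

PROPOSITION 5.3 (switches from ladders). *Multiplying the output of a ladder of scale $r$ and error $\epsilon$ by $r/50$ gives a switch of size $r^2/50$ and error $\epsilon+2/\Theta$.*

*Proof.* Apply Note 4.9 with $s$ uniform on $[-\tau_r/2,\tau_r/2]$. If $G$ is frozen, then $G(t)-st$ is $(r/50)$-equivalent to a one-point function. If $G$ is live, then Proposition 4.6(iii) gives the same conclusion unless $s$ lies in one of the disjoint windows $|s-\gamma_i|\le r/50$. In that case we obtain the two points $t_i,t_{i+1}$, with slope $\gamma_i-s$.

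At most two windows overlap the ends of the range of $s$, and they have total probability less than $1/\Theta$. On those windows, and when the ladder is neither frozen nor live, we take the ideal switch to have domain $\{0\}$. Conditionally on the noise and on any other window, the slope is uniform on $[-r/50,r/50]$. For a live ladder these other windows have total probability at least $1/300$.

Rescaling the output gives the required gap and price. The new output has magnitude at most $\Theta r\le1/\Lambda$. □

A *net* of resolution $E\in[2^{2-k^3},1]$ consists of $k^5$ switches of each size $a_i=2^iE$, for $0\le i\le I$, where $1\le a_I<2$. Since $I<k^3$, it contains at most $\Lambda$ switches. Its output $w$ is the sum of their outputs.

A *state* of a net of ideal switches is a choice of one point from each switch. We write $\kappa$ for its total cost. A two-point switch is *on* at its larger point and *off* at its smaller.

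PROPOSITION 5.4 (nets). *A net of independent ideal switches has the following properties.*

(i) *With probability at least $1-1/\Theta$, the following holds simultaneously for all $[t_-,t_+]\subset[-4,4]$ and all $1$-Lipschitz $\chi$ with slope at most $-1/2$ before $t_-$ and at least $1/2$ after $t_+$: every state minimizing $\kappa+\chi(w)$ has $t_--2E\le w\le t_++2E$.*

(ii) *Fix a $1$-Lipschitz $\chi$ and an interval of length $\ell$. The expected number of $t$ in that interval for which $\kappa+\chi(t-w)$ has several minimizing states is at most $\Lambda\ell/E$.*

(iii) *For fixed $\chi$, the probability that two states come within $\gamma$ of the minimum of $\kappa+\chi(w)$ is at most $\Lambda\gamma/E$.*

*Proof.* Put $\pi_i=\frac12-i/(4k^3)$. By the Chernoff bound, the following properties and their mirror images hold with probability $1-e^{-ck^2}\ge1-1/\Theta$. For each $i$, there are two switches of size $a_i$ with prices in $[\pi_{i+1},\pi_i)$; we call them *marked*. For each coarse size, at least three fifths of the prices are below $1/4$.

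Suppose a minimizing state has $w<t_--2E$. We claim, by induction on $i$, that every two-point switch of size $a_i$ and price below $\pi_i$ is on.

If one is off, turn it on. This raises $w$ by some $\eta\in(0,2a_i]$. For $j=i-1,\ldots,0$, turn off marked switches of size $a_j$ as long as the net rise $\eta$ exceeds $2a_j$. These switches are on by induction, and two of each size suffice. We finish with $0<\eta\le2E$.

Every switch turned off has price at least $\pi_i$, so $\kappa$ has risen by less than $\pi_i\eta\le\eta/2$. But $\chi(w)$ has fallen by at least $\eta/2$. This contradiction proves the claim.

In particular, all switches with price below $1/4$ are on. Each coarse size $a$ then contributes at least $k^5a/10$ to $w$, while the other sizes together contribute at least $-1$. Hence $w>4$, a contradiction. The upper bound in (i) is symmetric.

For (ii) and (iii), condition on the domains of all the switches, and on all prices but one. The cost of turning the remaining switch on has density at most $1/(2E)$. The best state with that switch on ties with the best state with it off precisely when this cost equals $D(t)$, for a fixed $2$-Lipschitz function $D$.

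By the one-dimensional area formula, the expected number of such $t$ is at most $\ell/E$. For fixed $t$, the two states come within $\gamma$ of each other with probability at most $\gamma/E$. Summing over the switches proves both claims. □

The next result is where we gain in scale. From switches of size at least $Q^2r^2/10$, we build a polygon whose edges will yield switches of size $r^2/50$.

PROPOSITION 5.5 (small polygons). *Let $r\le r_0/\Gamma$ be a scale, and suppose switches with error $\epsilon$ exist in all sizes from $Q^2r^2/10$ to $2$. Then there is a quadratic program, with a parameter $t$ entering one constraint linearly, whose perturbed value $W(t)$ is $10Qr$-Lipschitz. It consists of at most $\Lambda^4$ switches and at most $\Lambda^3Q$ other variables and constraints.*

*Fix an interval $J\subset[-3\Theta,3\Theta]$ of length at most $100\Theta Qr$. With probability at least $1-\Lambda^4(\epsilon+1/\Theta)$,*

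(i) *at most $\Theta^2$* breakpoints *cut $J$ into intervals on each of which $W$ agrees with an $r$-polygon;*

(ii) *nowhere in $J$ does the slope of $W$ jump upward by more than $11r$.*

*Proof.* Put

$$\beta=10Qr,\qquad h=10Q^2r^2,\qquad E_0=h/100,\qquad E_1=\Theta h/\Lambda.$$

Both $E_0$ and $E_1$ are admissible resolutions, and $E_0\le E_1$.

Take a net of resolution $E_0$ with output $w_0$. Take also $L$ identical nets of resolution $E_1$ with outputs $w_1,\ldots,w_L$, where we choose $L\le19\Lambda^2$ below. Introduce variables $y^\pm\ge0$ and $z_{ji}^\pm\ge0$, for $1\le j\le L$ and $|i|\le Q$, with the constraints

$$\sum_i(z^+_{ji}-z^-_{ji})=w_j\quad(1\le j\le L),\tag{5.6}$$

$$\frac1{\Theta Q}\sum_{j,i}i\,(z^+_{ji}+z^-_{ji})+y^+-y^-=\beta t-w_0.\tag{5.7}$$

Add to the objective

$$\sum_{j,i}\Big(\frac34+\frac{i^2}{2\Theta Q^2}\Big)(z^+_{ji}+z^-_{ji})+\frac9{10}(y^++y^-).$$

The noise in (5.6) is loud.

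*The linear program.* Translate the new variables so as to remove the noise in their lower bounds. The right-hand sides of (5.6) and (5.7) become

$$\mu_j=w_j-u_j,\qquad\xi=\beta t-w_0+u_0.$$

Here $|u_0|\le1$. The numbers $u_1,\ldots,u_L$ are independent and identically distributed, each being a loud noise plus an independent offset of magnitude at most one.

Dualizing (5.7) shows that the minimum over $y$ and $z$ is, up to a constant,

$$\max_\pi\Big\{\pi\xi+\sum_j|\mu_j|\,c_j^\pm(\pi)\Big\},\qquad c_j^\pm(\pi)=\frac34+\min_{|i|\le Q}\Big\{\frac{i^2/2-iQ\pi}{\Theta Q^2}+\nu_{ji}^\pm\Big\}.\tag{5.8}$$

The sign is that of $\mu_j$, and the $\nu_{ji}^\pm$ are quiet noises. The variable $\pi$ ranges over an interval whose ends are within $\zeta$ of $\pm9/10$.

We have $|c_j^\pm-3/4|\le1/\Theta$. As a function of $\mu_j$, the value (5.8) is therefore $\frac34|\mu_j|$ plus a $(1/\Theta)$-Lipschitz function. It is also $1$-Lipschitz in $\xi$, so $W$ is $\beta$-Lipschitz. By Proposition 4.3(iii) we may replace all the switches by ideal ones, at a cost $\Lambda^4\epsilon$ in probability.

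*The residuals.* For $j\ge1$, consider the state of net $j$ minimizing $\kappa+\frac34|w_j-u_j|$, and let $\delta_j=|w_j-u_j|$ in that state. By Proposition 5.4(i), this state has $\delta_j\le2E_1$. So does any state that is optimal after we add a $(1/\Theta)$-Lipschitz function of $w_j$.

Such a state is consequently within $4E_1/\Theta$ of the original minimum. Proposition 5.4(iii) now shows that, outside an event of probability $5\Lambda/\Theta$, net $j$ takes the original state regardless of $t$ and of the other nets.

As $u_j$ crosses its range, the expected number of intervals on which the optimal state is constant is at most $3\Lambda/E_1$, by Proposition 5.4(ii). Hence $\mathbf P(\delta_j\le\gamma)\le3\Lambda\gamma/E_1$, and so

$$\bar\delta:=\mathbf E\min\{\delta_j,2E_1\}\ge E_1/(12\Lambda).$$

Choose $L=\lceil3\Lambda E_1/(2\bar\delta)\rceil\le19\Lambda^2$. The Chernoff bound applies to the truncated residuals. Outside a further event of probability $e^{-c\Lambda}$, it gives $\sum_j\delta_j\in[\Lambda E_1,2\Lambda E_1]$, or equivalently

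$$\ell:=\frac1{\Theta Q}\sum_j\delta_j\in[\beta r,2\beta r].\tag{5.9}$$

*The polygon.* Fix these states, and write $\chi(\xi)$ for the value (5.8). Since $\zeta\Theta Q^2\to0$, the minimizing index in $c_j^\pm(\pi)$ is $i$ whenever $|Q\pi-i|\le0.49$. Between two consecutive such windows, each $c_j^\pm$ has one kink.

Thus $\chi$ is the conjugate of a convex function having slope $i\ell$ on the $i$th window. It follows that, for $|i|\le0.8Q$, the function $\chi$ has at most $L\le\Theta$ linear pieces on $(i\ell,(i+1)\ell)$. Their slopes are within $1/(100Q)$ of $(i+\frac12)/Q$.

By (5.9), for each fixed $w_0$ the function $t\mapsto\chi(\beta t-w_0+u_0)$ therefore agrees with an $r$-polygon on the interval where $|\xi|\le0.7Q\ell$.

Now, up to a constant,

$$W(t)=\min\{\kappa+\chi(\beta t-w_0+u_0)\},$$

the minimum being over the states of net $0$. This net is independent of $\chi$ and $u_0$. On $J$ we have $|\beta t|\le1$, so Proposition 5.4(i) shows that all minimizing states satisfy

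$$|\xi|\le0.6Q\ell+2E_0<0.7Q\ell.$$

Thus at each point of $J$ an $r$-polygon touches $W$ locally from above, which proves (ii).

Take as breakpoints the points where several states tie. By Proposition 5.4(ii), their expected number is at most $\Lambda\beta|J|/E_0\le10^4\Lambda\Theta$. Markov's inequality gives (i), except with probability $10^4\Lambda/\Theta$. The failures within the ideal model have total probability $O(\Lambda^3/\Theta)\le\Lambda^4/\Theta$. □

Adding this polygon to a live ladder refines it with constant probability. To keep that probability from decaying from one round to the next, we add it to the sum of several ladders.

THEOREM 5.10 (refinement). *Under the hypotheses of Proposition* 5.5, *suppose also that there is a ladder of scale $R=\Gamma r$ and error $\epsilon\le\Lambda^{-6}$, with at most $\Theta/100$ leaves. Then at most $100$ copies of it, together with the program of Proposition* 5.5, *form a ladder of scale $r$ and error $2\Lambda^4(\epsilon+1/\Theta)$.*

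*Proof.* Let $q\ge1/100$ be the probability that the given ladder is live, and take $M=\lfloor1/q\rfloor$ copies. Exactly one of them is live with probability $Mq(1-q)^{M-1}\ge1/(2e)$.

Let the new output $t$ be the sum of their outputs, and attach the program of Proposition 5.5 to $t$. The new cost function is the infimal convolution of the $M$ old ones, plus $W$. By Note 4.9 we may also subtract $st$, with $s$ uniform on $[-\tau_R/2,\tau_R/2]$.

Suppose every copy is frozen or live. By Propositions 4.3 and 4.6(i), we may replace each by a one-point function, or by an $R$-profile restricted to an interval of length $\tau_R$. Let $G$ be the infimal convolution of these replacements. Since $10Qr+\tau_R/2+\tau_r\le\tau_R$, the tilted cost function is $\tau_r$-equivalent to

$$H_s(t)=G(t)+W(t)-st.$$

The domain $J$ of $G$ is independent of $W$ and has length at most $100\tau_R=100\Theta Qr$. We may therefore assume the conclusions of Proposition 5.5 on $J$.

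Each replacement has at most $2\Theta^4$ kinks and endpoints, and has second derivative $-1$ between them. By concavity, the minimum defining $G(t)$ is attained with all but at most one summand at such a point. Hence $G(t)+t^2/2$ is the lower envelope of at most $\Theta^{401}$ affine functions on intervals.

Including the breakpoints of $W$, we can thus choose at most $\Theta^{804}$ *cut points* between which $H_s$ agrees with $r$-profiles. We call the cut points, and the open intervals between them, *cells*.

The minimizers of $H_s$ are nondecreasing in $s$. Hence those of $H_{s-2\tau_r}$ and $H_{s+2\tau_r}$ all lie in a single cell, unless $s$ belongs to a set of measure $O(\Theta^{804}\tau_r)$. This set has probability less than $1/\Theta$. If the cell is a point, then $H_s$ is frozen, by Proposition 4.3(i). If it is an open interval, then $H_s$ is live, by Proposition 4.6(ii). Adding the failure probabilities gives the stated error.

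It remains to bound the probability of being live. Suppose exactly one copy is live and the others are frozen. Then $G(t)=P(t)-t^2/2$ on $J$, for an $R$-polygon $P$, and the minimizers of $H_s$ are interior to $J$.

Consider one open interval between breakpoints of $W$. Up to a null set, the values of $s$ whose minimizer lies there form an interval $S$. Let $\ell$ be the diameter of the set of these minimizers. Let $\Delta$ be the total jump of $P'$ strictly between their infimum and supremum. Each minimizer satisfies $s\in\partial P(t)+\partial W(t)-t$, so (4.5) gives

$$\Delta+4\ell-11r\le|S|\le19\ell+12R.$$

A given point $t$ is a minimizer for a set of $s$ of measure at most $11r$ plus the jump of $P'$ at $t$. Since $11r\Theta^{804}\le R$, the cut points account for measure at most $\Delta+23R$ within $S$. The open cells therefore account for at least

$$4\ell-24R\ge|S|/5-27R.$$

Each of the at most $\Theta^2$ breakpoints accounts for measure at most $12R$. The range of $s$ has length $\Theta^3R$, so the minimizer lies in an open cell with conditional probability at least $1/5-O(1/\Theta)$. The new ladder is consequently live with probability at least $1/(10e)-o(1)>1/100$. □

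## 6. Example.

We can now prove the main result.

THEOREM 6.1 (instability surviving noise). *There is a constant $c>0$ with the following property. For every sufficiently large $N$ there is a quadratic program, with $N$ variables and constraints in all, that satisfies Assumption* 2.3 *with $K=N$, and for which a random parameter $p$ satisfies*

$$\rho(p)\le\exp\Big(-c\,\frac{\log^2N}{\log\log N}\Big)$$

*with probability at least $1-1/N$. More precisely, with that probability a change of at most this size in the linear costs alone produces two solutions with different active sets.*

*Proof.* We claim that, for $1\le j\le k$, every scale $r\ge r_0\Gamma^{-j}$ has a ladder with error at most $\Lambda^{6j}/\Theta$, at most $100^j$ leaves, and at most $\Lambda^{6j}\Gamma^2$ variables and constraints. Example 5.2 gives the case $j=1$.

Suppose the claim holds for some $j<k$, and let $r_0\Gamma^{-j-1}\le r<r_0\Gamma^{-j}$. A ladder of scale $\Gamma r$ is available. So are switches of all sizes $a\in[Q^2r^2/10,2]$. If $a>a_0$ they come from Example 5.1. Otherwise they come from Proposition 5.3, since $\sqrt{50a}\ge\Gamma r$. All these components have error at most $(\Lambda^{6j}+2)/\Theta\le\Lambda^{-6}$. Theorem 5.10 now gives the claim for $j+1$.

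Take the direct sum of $\Theta$ ladders of scale $r=r_0\Gamma^{-k}$. After the rescaling that produces quiet noise, its size and its coefficients are at most $\Theta^C$.

We next check Assumption 2.3, for $p\in[-2,2]^N$. Any point can be made feasible in three steps.

(a) Move the variables $b$ of Examples 5.1 and 5.2 into their intervals.

(b) Raise the other variables until the inequalities hold.

(c) Correct each equation by raising one of the variables $z^\pm_{j0}$ or $y^\pm$, which occur in no other equation.

The total displacement is at most $\Theta^C$ times the constraint violation. In particular, there is a feasible point of norm at most $\Theta^C$. Before rescaling, the variables $b$ are bounded, while every other variable is bounded below and enters the objective linearly, with cost at least $1/2$. Solutions therefore exist and have norm at most $\Theta^C$.

Fix one constant $C$ so that $\Theta^C$ bounds all these quantities, as well as the norms of the data matrices and vectors. Choose the largest $k$ with $\Theta^C\le N^{1/10}$. Then $\Theta\ge N^c$ and $k\ge c\log N/\log\log N$.

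Bring the size up to $N$ by adding unconstrained variables with objective $x_i^2$, and let $X$ have radius $2\sqrt N$. The derivative bounds then hold with $K=N$. Repairing a point of $X$ as above changes the objective by $O(N^{9/10})$ times its violation, so the penalty with weight $N$ is exact.

With probability at least $1-(99/100)^\Theta\ge1-1/N$, one of the $\Theta$ ladders is live. By Proposition 4.6(iii), its profile has a chord slope $\gamma_i$ with $|\gamma_i|\le5r$. Add $\gamma_i$ to the noise of each of its leaves. The optimal outputs of this ladder are then exactly $t_i$ and $t_{i+1}$.

Choose a solution with each of these outputs. If the two had the same active set, then the objective, restricted to the line through them, would be a quadratic with two critical points, and hence constant. The intermediate outputs would then be optimal, which is false. So the active sets differ.

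The parameter has moved by at most $5r\sqrt\Theta\le\Theta^{-k}$, and the result follows. □

The same programs show that the polynomial path bounds of linear programming do not extend to nonconvex quadratic programs in this noise model.

COROLLARY 6.2 (solution paths). *For each program in Theorem* 6.1 *there is a fixed vector $d$, with $|d|\le1$, having the following property. For random $p$, the expected number of points of the segment $[p,p+d]$ admitting solutions with different active sets is at least $\exp(c\log^2N/\log\log N)$.*

*Proof.* Let $\mathbf 1$ be the indicator vector of the costs of all the leaves of the $\Theta$ final ladders, and let $d=\mathbf 1/N^2$. For $0\le s\le N^{-2}$, the law of $p+s\mathbf 1$ is within $1/N$ of that of $p$ in total variation. By the preceding proof, with probability at least $1-2/N$ some $s'$ with $|s'-s|\le5r$ makes $p+s'\mathbf 1$ a point of the required kind. Summing over disjoint intervals gives an expectation of at least $1/(30N^2r)$. □

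Theorems 3.5 and 6.1 together determine the worst-case radius of stability for randomly perturbed quadratic programs satisfying Assumption 2.3 with polynomial $K$: it is $\exp(-(\log N)^{2+o(1)})$. We do not know whether the factor $\log\log N$ in Theorem 6.1 can be removed.
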